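# Optimal Orthogonal Tensor Algebras: Closed Form for Two Columns, ∃ℝ-Complete for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\star_M$-optimization framework of Newman and Keegan learns a tensor algebra by optimizing a real orthogonal transformation $M$ for $t$-linear regression or low-$t$-rank approximation. Its convergence theory covers regression and guarantees approximate stationarity. In this work, we determine for which column counts a globally optimal algebra can be computed when the other two dimensions grow. For data with two columns in total, we give an optimal transformation for both problems through standard matrix factorizations. For every fixed number of columns from three on, deciding whether some orthogonal transformation gives zero error is complete for the existential theory of the reals. This holds for every nontrivial target rank and every division into predictors and responses. Consequently, the optimal error has no polynomial-time approximation within any finite factor unless P = NP. We also construct three-column tensors whose optimal transformations cannot be computed exactly without solving a polynomial of degree $2^{\Omega(\sqrt{n_3})}$, where $n_3$ is the number of frontal slices. For regression with at least four predictors, deciding zero error remains equally hard when the model tensor is almost perfectly conditioned under every orthogonal transformation.

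## 1. Introduction

Matrix-mimetic tensor frameworks carry least squares and the singular value decomposition (SVD) over to multiway data. Under the $\star_M$-product [11], a matrix $M$ is applied along the third dimension, and the resulting frontal slices are treated as independent matrices. For orthogonal $M$, truncating the slice SVDs gives a best low-$t$-rank approximation [12]. Once the algebra is fixed, optimal representations are therefore easy to compute.

Newman and Keegan [17] proposed optimizing the algebra as well. Their method, $\star_M$-optimization, eliminates the representation by variable projection and runs Riemannian gradient descent on $M$. They study two prototype problems, $t$-linear regression and low-$t$-rank approximation. For regression with a uniformly bounded $\star_M$-pseudoinverse, they prove that an $\varepsilon$-stationary transformation is reached in $O(\varepsilon^{-2})$ iterations. This paper asks how far stationarity can be improved toward global optimality, by any algorithm.

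### 1.1. Our Contributions

Our main contribution is a sharp threshold in the number of columns. For regression with $p$ predictors and $q$ responses, this number is $p+q$. For $t$-rank-$k$ approximation of an $n_1\times n_2\times n_3$ tensor, with $1\le k<n_2$, it is $n_2$. Throughout, $M$ is real orthogonal, the column counts are fixed, and $n_1,n_3$ may grow.

- **Two columns.** Both problems have closed-form global solutions (Theorems 3.1 and 3.2). The regression problem also has no spurious local minimizers.
- **Three or more columns.** For each choice of $(p,q)$ or $(n_2,k)$, deciding whether zero error is attainable is $\exists\mathbb R$-complete, and hence NP-hard (Corollary 4.7).
- **An unconditional lower bound.** For the same column counts, there are instances on which arithmetic and roots of polynomials of degree below $2^{c\sqrt{n_3}}$ cannot produce an exactly optimal $M$, where $c>0$ is a constant (Corollary 4.8).
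- **Good conditioning.** For $p\ge4$, deciding zero regression error stays $\exists\mathbb R$-hard when all singular values of all transformed model slices lie in $[1-\varepsilon,1+\varepsilon]$ for every $M$ (Theorem 5.1). These instances satisfy the convergence hypothesis of [17].

We do not claim that the three-column instances satisfy that hypothesis. The lower bounds concern exact solutions and multiplicative error, and they do not exclude additive approximations.

### 1.2. Related Work

Learned transformations appeared in tensor completion [14] before the general formulation in [17]. Mor [16] characterized the fixed transformations for which an Eckart–Young theorem holds. We know of no earlier classification of the two prototype problems by complexity. The two-column solutions use classical tools. The first reduces to the symmetric Procrustes problem [8]. The second uses the Takagi factorization much as Wootters [23] and Uhlmann [22] do for entanglement measures.

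Many tensor problems are NP-hard [9], as is quadratic optimization with orthogonality constraints [15], and real tensor rank is $\exists\mathbb R$-complete [18, 19]. A tensor of $t$-rank one under some orthogonal $M$ has a polyadic decomposition with one orthogonal factor [20]. This condition is related to quantum separability, which Gurvits [7] proved NP-hard when both local dimensions grow. It is also related to commuting extensions and cubature formulas [5]. Conlon et al. [4] recently used commuting completions and real separability to prove an NP-hardness result in quantum estimation. The difficulty in our setting is that one dimension equals three. Koiran [13] raises the corresponding question for ordinary tensor rank, which is a different problem and is not addressed here.

Our reduction starts from a problem of Abrahamsen, Adamaszek, and Miltzow [1]. We borrow from Tunçel, Vavasis, and Xu [21] the idea of encoding equations in the Schur complement of an unknown diagonal. The main new step places the resulting rank minimization problem on an arrangement of lines in the plane. Points of the plane have three homogeneous coordinates, which become the three columns.

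### 1.3. Outline of the Paper

Section 2 fixes notation. Section 3 solves the two-column problems. Section 4 proves the lower bounds for three or more columns, and Section 5 treats well-conditioned regression. Section 6 concludes with open questions.

## 2. Background and Notation

### 2.1. The Prototype Problems

For $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$ and $m\in\mathbb R^{n_3}$, write
$$\mathcal A[m]=\sum_{j=1}^{n_3}m_j\,\mathcal A_{:,:,j}.$$
Let $M$ belong to the orthogonal group $\mathcal O_{n_3}$, with rows $m_1^\top,\dots,m_{n_3}^\top$. The *transformed slices* of $\mathcal A$ are the matrices $\mathcal A[m_i]$. The product $\mathcal A\star_M\mathcal X$ is the tensor whose transformed slices are $\mathcal A[m_i]\mathcal X[m_i]$, and
$$t\text{-rank}(\mathcal A,M)=\max_i\operatorname{rank}\mathcal A[m_i].$$
The *columns* of $\mathcal A$ are its lateral slices $\mathcal A_{:,j,:}$, viewed as $n_1\times n_3$ matrices. After variable projection, the two problems of [17] read as follows.

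**Prototype Problem 2.1 ($t$-linear regression).** Given $\mathcal A\in\mathbb R^{n_1\times p\times n_3}$ and $\mathcal B\in\mathbb R^{n_1\times q\times n_3}$, minimize over $\mathcal O_{n_3}$
$$\overline\Phi_{\rm reg}(M)=\frac12\sum_i\min_{X\in\mathbb R^{p\times q}}\|\mathcal A[m_i]X-\mathcal B[m_i]\|_F^2.$$

**Prototype Problem 2.2 (low-$t$-rank approximation).** Given $\mathcal C\in\mathbb R^{n_1\times n_2\times n_3}$ and $1\le k<n_2$, minimize over $\mathcal O_{n_3}$
$$\overline\Phi_{\rm low}(M)=\frac12\sum_i\sum_{j>k}\sigma_j(\mathcal C[m_i])^2.$$

If $\mathcal C=[\mathcal A,\mathcal B]$ is the concatenation of the columns and $k=p$, then
$$\overline\Phi_{\rm low}(M)\le\overline\Phi_{\rm reg}(M),\tag{2.1}$$
because a matrix $[A,AX]$ has rank at most $p$.

We write $\mathbf e_j$ for a coordinate vector and $\mathbb Q(M)$ for the field generated by the entries of $M$. We will use the standard fact that, for real matrices $F,F'$ of the same size,
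$$F^\top F=F'^\top F'\iff F'=MF\ \text{ for some orthogonal }M.\tag{2.2}$$

### 2.2. The Existential Theory of the Reals

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. Inputs to our decision problems are rational and written in binary.

**Theorem 2.3 (ETR-INV [1]).** *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with every variable in $[1/2,2]$.*

## 3. Optimal Algebras for Two Columns

With two columns, each transformed slice is fitted by one slope or one angle. These parameters combine with $M$ into the spectral decomposition of a single matrix.

### 3.1. $t$-Linear Regression

**Theorem 3.1 (One predictor and one response).** *Let $p=q=1$, and let $A,B$ be the columns of $\mathcal A,\mathcal B$. The equation*
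$$A^\top AS+SA^\top A=A^\top B+B^\top A\tag{3.1}$$
*has a symmetric solution $S$, and every orthogonal $M$ that makes $MSM^\top$ diagonal is a global minimizer of $\overline\Phi_{\rm reg}$. Every local minimizer is global. If $A$ has full column rank, every other stationary point has a direction of negative curvature.*

*Proof.* Collect the slopes in $D=\operatorname{diag}(d_1,\dots,d_{n_3})$. The full objective is
$$\tfrac12\|AM^\top D-BM^\top\|_F^2=h(M^\top DM),\qquad h(S)=\tfrac12\|AS-B\|_F^2.$$
The matrix $M^\top DM$ ranges over all symmetric matrices. Minimizing $h$ over them is a linear least squares problem with normal equations (3.1). This proves the first claim.

Let $M$ be a local minimizer, or a stationary point in the full-rank case, and let $D$ be optimal for $M$. Then $(M,D)$ is stationary for the full objective. Put $S=M^\top DM$ and $R=M\nabla h(S)M^\top$, with the gradient taken among symmetric matrices. Stationarity gives $R_{ii}=0$ and $(d_i-d_j)R_{ij}=0$.

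If $M$ is not optimal, convexity of $h$ gives some $R_{ij}\ne0$, and hence $d_i=d_j$. Rotating rows $i$ and $j$ by an angle $\theta$ leaves $S$ unchanged and turns $m_i$ into $m(\theta)=m_i\cos\theta+m_j\sin\theta$. If we also add $c\theta$ to $d_i$, the objective becomes
$$h(S)+c\theta\sin(2\theta)R_{ij}+\tfrac12c^2\theta^2\|Am(\theta)\|^2.$$
Choose $c$ small and of sign opposite to $R_{ij}$. Then $\overline\Phi_{\rm reg}$ decreases by at least a positive multiple of $\theta^2$ for small $\theta$. ∎

*Remark.* In the synthetic comparison with alternating descent in [17, Section 3.6], the first column of every transformed model slice is a multiple of the all-ones vector. These multiples are all nonzero on an open dense set of transformations. On that set, centering the data removes the intercept and leaves the objective of Theorem 3.1.

### 3.2. Low-$t$-Rank Approximation

**Theorem 3.2 (Optimal $t$-rank-one approximation).** *Let $\mathcal C$ have two columns $C_1,C_2$, let $k=1$, and put $Z=C_1+\mathrm iC_2$. Then*
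$$\min_{M\in\mathcal O_{n_3}}\overline\Phi_{\rm low}(M)=\tfrac14\left(\|\mathcal C\|_F^2-\|Z^\top Z\|_*\right),$$
*where $\|\cdot\|_*$ is the nuclear norm and the transpose is not conjugated. Let $Z^\top Z=V\Sigma V^\top$ be a Takagi factorization [10], with $V$ unitary and $\Sigma$ nonnegative diagonal. Some real orthogonal $M$ diagonalizes $VV^\top$, and every such $M$ is optimal.*

*Proof.* The eigenvalue formula for a $2\times2$ Gram matrix gives
$$\sigma_2(\mathcal C[m])^2=\tfrac12\left(\|Zm\|^2-|m^\top Z^\top Zm|\right).$$
We must therefore maximize $\sum_i|m_i^\top Z^\top Zm_i|$, which is at most $\|Z^\top Z\|_*$.

The matrix $U=VV^\top$ is symmetric and unitary, so its real and imaginary parts are commuting symmetric matrices. Hence $U=M^\top\operatorname{diag}(d_i)M$ for a real orthogonal $M$, with $|d_i|=1$. For any such $M$,
$$\|Z^\top Z\|_*=\operatorname{tr}(\overline UZ^\top Z)=\sum_i\overline{d_i}\,m_i^\top Z^\top Zm_i\le\sum_i|m_i^\top Z^\top Zm_i|.\qquad∎$$

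## 4. Optimal Algebras for Three or More Columns

We first turn a system of equations into a rank minimization problem on a graph (Sections 4.1 and 4.2). We then encode that problem in three-column tensors, for $t$-rank two in Section 4.3 and for $t$-rank one in Section 4.4. Section 4.5 draws the consequences.

### 4.1. Reciprocal Systems

**Definition 4.1 (Reciprocal system).** A *reciprocal system* consists of equations
$$\sum_{a=1}^r\left(\alpha_{ba}x_a+\alpha'_{ba}x_a^{-1}\right)=\beta_b,\qquad b=1,\dots,s,$$
with integer coefficients and positive real unknowns. It is *bounded* if all its solutions lie in $[1/20,20]^r$.

Solvability of bounded reciprocal systems is $\exists\mathbb R$-hard. Indeed, in Theorem 2.3 we write $xy=1$ as $x-y^{-1}=0$. For each variable $x$, we add a new variable $\tilde x$ and the equation
$$2(x+x^{-1}+\tilde x+\tilde x^{-1})=9.$$
This forces $x,\tilde x\in[1/2,2]$ and allows every $x$ in that interval.

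For vectors $g,h$ and $x>0$, define
$$T_{g,h}(x)=x\,gg^\top+x^{-1}hh^\top-gh^\top-hg^\top.$$

**Lemma 4.2 (Matrix form).** *From a bounded reciprocal system one can compute, in polynomial time, an integer $t=O(r+s^2)$, nonzero vectors $g_a,h_a\in\mathbb Z^{s+1}$ for $a\le t$, and $F_0\in\mathbb Z^{t\times(s+1)}$ with the following property. A vector $(x_1,\dots,x_r)$ solves the system if and only if it extends to a positive solution of*
$$\sum_{a=1}^tT_{g_a,h_a}(x_a)=F_0^\top F_0.\tag{4.1}$$

*Proof.* Index coordinates by $0,\dots,s$. For $a\le r$, take
$$g_a=(1,\alpha_{1a},\dots,\alpha_{sa})^\top,\qquad h_a=(1,\alpha'_{1a},\dots,\alpha'_{sa})^\top,$$
and let $T(x)$ be the sum of these first $r$ terms of (4.1). Equation $b$ of the system says that $T(x)_{0b}=\gamma_b$, where $\gamma_b=\beta_b-\sum_a(\alpha_{ba}+\alpha'_{ba})$.

Add one pair with $g=h$ for each of the vectors $\mathbf e_b$ ($0\le b\le s$) and $\mathbf e_b\pm\mathbf e_{b'}$ ($1\le b<b'\le s$). Such a pair contributes $(x+x^{-1}-2)gg^\top$, an arbitrary nonnegative multiple of $gg^\top$. The added pairs never affect the entries $(0,b)$ with $b\ge1$. They can produce every symmetric diagonally dominant matrix with nonnegative diagonal in which those entries vanish.

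Let $F_0$ have rows $(1,\gamma_1,\dots,\gamma_s)$ and $\kappa\mathbf e_0^\top,\dots,\kappa\mathbf e_s^\top$, padded with zeros to $t\ge s+2$ rows. Choose an integer $\kappa$ of polynomial bit length so that $F_0^\top F_0-T(x)$ is diagonally dominant with positive diagonal throughout $[1/20,20]^r$. Since $(F_0^\top F_0)_{0b}=\gamma_b$, both implications follow. ∎

### 4.2. Star Splittings

Consider the simple graph with vertices $o$, $*$, and $a^+,a^-$ for $a=1,\dots,t$. Its edges are
$$e_a^+=\{o,a^+\},\qquad e_a^-=\{o,a^-\},\qquad e_a^0=\{a^+,a^-\},\qquad e_*=\{o,*\}.$$
We build an integer matrix $F$ with $4t$ rows and $N=3t+s+1$ columns. The edge $e_*$ owns $s+1$ columns, and every other edge owns one. For each $a$, there are three rows with entries
$$\begin{bmatrix}1&0&1&g_a^\top\\0&1&1&h_a^\top\\0&0&1&-(g_a+h_a)^\top\end{bmatrix}$$
in the columns of $e_a^+,e_a^-,e_a^0,e_*$. The last $t$ rows contain $F_0$ in the columns of $e_*$. All other entries are zero.

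Put $G=F^\top F$, and partition $N\times N$ matrices into blocks indexed by edges. The only nonzero off-diagonal blocks of $G$, up to transposition, are
$$G_{e_a^\pm,e_a^0}=1,\qquad G_{e_a^+,e_*}=g_a^\top,\qquad G_{e_a^-,e_*}=h_a^\top.$$
In particular, $G_{ee'}=0$ for disjoint edges.

The *star* of a vertex $v$ is the set of columns owned by edges at $v$. A *star splitting* is a decomposition $G=\sum_vW_v$ in which each $W_v$ is positive semidefinite and supported on the star of $v$. Its *cost* is $\sum_v\operatorname{rank}W_v$. Distinct edges share at most one vertex, so every splitting satisfies
$$(W_v)_{ee'}=G_{ee'}\quad\text{for distinct edges }e,e'\text{ at }v.\tag{4.2}$$
The only freedom is how each diagonal block is shared between two endpoints.

**Lemma 4.3 (Splittings solve the system).** *A star splitting of cost at most $4t$ exists if and only if (4.1) has a positive solution. Any such splitting yields a solution in the field generated by its entries.*

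*Proof.* Each $W_{a^\pm}$ has an off-diagonal entry $1$, so its rank is at least one. Let $\omega_a^\pm$ be the diagonal entry of $W_o$ at $e_a^\pm$. It is positive because $g_a,h_a\ne0$. These entries form a diagonal principal submatrix, so $\operatorname{rank}W_o\ge2t$.

Thus the cost is at most $4t$ exactly when $W_*=0$, each $W_{a^\pm}$ has rank one, and the Schur complement in $W_o$ vanishes:
$$G_{e_*e_*}=\sum_a\left(\frac{g_ag_a^\top}{\omega_a^+}+\frac{h_ah_a^\top}{\omega_a^-}\right).\tag{4.3}$$
Let $\tau_a^\pm>0$ be the diagonal entry of $W_{a^\pm}$ at $e_a^0$. The diagonal of $G$ and the rank-one conditions give
$$\tau_a^++\tau_a^-=3,\qquad\omega_a^\pm=1-1/\tau_a^\pm.$$
Both $\omega_a^\pm$ are positive exactly when $1<\tau_a^+<2$. The substitution $x_a=(\tau_a^--1)/(\tau_a^+-1)$ maps this interval bijectively onto $(0,\infty)$ and gives
$$1/\omega_a^+=2+x_a,\qquad1/\omega_a^-=2+x_a^{-1}.$$
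Since
$$G_{e_*e_*}=F_0^\top F_0+\sum_a\left(2g_ag_a^\top+2h_ah_a^\top+g_ah_a^\top+h_ag_a^\top\right),$$
equation (4.3) is exactly (4.1). Conversely, these formulas turn a positive solution of (4.1) into positive semidefinite matrices of the required ranks. ∎

We now place the graph in the projective plane. Identify the vertices with the integers $1,\dots,2t+2$. To a vertex $v$ assign the line $\ell_v$ with equation
$$\lambda_v(z):=v^2z_0-vz_1+z_2=0.$$
No three of these lines meet, since for $z\ne0$ this equation has at most two roots $v$. To an edge $e=\{v,w\}$ assign the intersection point $u_e=(1,v+w,vw)^\top$. Then $u_e\in\ell_v$ if and only if $v\in e$.

### 4.3. Three Columns and $t$-Rank Two

**Lemma 4.4 (Rank-two encoding).** *Define $\mathcal C\in\mathbb Z^{N\times3\times4t}$ by $\mathcal C_{\alpha,:,j}=F_{j\alpha}u_{e(\alpha)}^\top$, where $e(\alpha)$ is the edge that owns column $\alpha$ of $F$.*

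1. *If $G$ has a star splitting of cost at most $4t$, then for some orthogonal $M$ the third column of every transformed slice is a combination of the first two.*
2. *If $t\text{-rank}(\mathcal C,M)\le2$ for an orthogonal $M$, then $G$ has such a splitting with entries in $\mathbb Q(M)$.*

*Proof.* The rows of $\mathcal C[m_i]$ are $(MF)_{i\alpha}u_{e(\alpha)}^\top$.

For the first claim, factor the matrices $W_v$ to obtain $G=F'^\top F'$, where $F'$ has $4t$ rows and each is supported on a star. By (2.2), $F'=MF$ for an orthogonal $M$. If row $i$ is supported on the star of $v$, then $\mathcal C[m_i](v^2,-v,1)^\top=0$.

For the second claim, the points $u_e$ in the support of each row of $MF$ are collinear. If the support meets at least two edges, assign the row to the unique line through those points. Assign each remaining nonzero row to the line of an endpoint of its edge. Let $W_\ell$ be the sum of the outer products of the rows assigned to a line $\ell$. Then $G=\sum_\ell W_\ell$, the ranks sum to at most $4t$, and $W_{\ell_v}$ is supported on the star of $v$.

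On any other line $\ell$, the points $u_e$ belong to pairwise disjoint edges. For two such edges, every row that meets both is assigned to $\ell$, so $(W_\ell)_{ee'}=G_{ee'}=0$. Thus $W_\ell$ is block diagonal. Moving each diagonal block to an endpoint of its edge does not increase the total rank. ∎

### 4.4. Three Columns and $t$-Rank One

A rank-one slice selects a point of the plane. We will force these points onto the lines $\ell_v$, so that the number needed on $\ell_v$ measures the rank of $W_v$.

**Lemma 4.5 (Rank-one encoding).** *Let $n=4t+4N$. One can compute in polynomial time a tensor $\mathcal C\in\mathbb Q^{3N\times3\times n}$ with the following properties.*

1. *If $G$ has a star splitting of cost at most $4t$, then for some orthogonal $M$ the last two columns of every transformed slice are multiples of the first.*
2. *If $t\text{-rank}(\mathcal C,M)\le1$ for an orthogonal $M$, then $G$ has such a splitting with entries in $\mathbb Q(M)$.*

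*Proof.* Let $\mathcal P_d$ be the space of forms of degree $d$ in $z_0,z_1,z_2$, and let $\delta_u$ denote evaluation at $u$. A *moment map* is a linear map $L$ from $\mathcal P_4$ to the symmetric $N\times N$ matrices. It defines the quadratic form
$$H_L(\mathbf f)=\sum_{\alpha,\beta}L(f_\alpha f_\beta)_{\alpha\beta},\qquad\mathbf f\in\mathcal P_2^N.$$
Products of quadratics span $\mathcal P_4$, so $H_L$ determines $L$ by polarization.

**Step 1: A moment map on each line.** Parameterize the affine part of $\ell_v$ by $(1,y,vy-v^2)$, and restrict forms to polynomials in $y$. For an edge $e$ at $v$, the point $u_e$ has an integer parameter $y_e$. Let $r_{v,e}^\pm$ be the points with parameters $y_e\pm\frac13$. Let $\phi_e,\psi_e^+,\psi_e^-$ be the quadratic Lagrange basis for the nodes $y_e,y_e+\frac13,y_e-\frac13$.

For distinct edges $e,e'$ at $v$, the polynomials $\phi_e$ and $\phi_{e'}$ are coprime. Define a functional $\mu_{ee'}=\mu_{e'e}$ on polynomials of degree at most four by
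$$\mu_{ee'}(\phi_ef+\phi_{e'}f')=f(y_{e'})+f'(y_e),\qquad\deg f,\deg f'\le2.$$
This is well defined. The map $(f,f')\mapsto\phi_ef+\phi_{e'}f'$ has kernel spanned by $(\phi_{e'},-\phi_e)$, so it is onto, and the right-hand side vanishes on that kernel. In particular,
$$\mu_{ee'}(\phi_e\phi_{e'})=1,\qquad\mu_{ee'}(\phi_e\psi_{e'}^\pm)=\mu_{ee'}(\psi_e^\pm\phi_{e'})=0.\tag{4.4}$$

Let $W$ be any symmetric matrix that is supported on the star of $v$ and satisfies (4.2). Define a moment map $L_v[W]$, supported on that star, by
$$L_v[W]_{ee'}=\mu_{ee'}G_{ee'}\quad(e\ne e'),\qquad L_v[W]_{ee}=\delta_{u_e}W_{ee}+\sum_\pm\delta_{r_{v,e}^\pm}\Lambda_{v,e}^\pm.$$
The symmetric matrices $\Lambda_{v,e}^\pm$ are chosen below. This map vanishes on multiples of $\lambda_v$.

Write $\mathbf f_e$ for the components of $\mathbf f$ owned by $e$. Let $\xi$ collect the values $\mathbf f_e(u_e)$ over all edges, and let $\eta_v$ collect the values $\mathbf f_e(r_{v,e}^\pm)$ over the edges at $v$. For fixed $v$, the entries of $(\xi,\eta_v)$ are independent linear functionals of $\mathbf f$. Expanding in the Lagrange bases and using (4.4) gives
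$$H_{L_v[W]}(\mathbf f)=\xi^\top W\xi+\eta_v^\top P_v\eta_v.\tag{4.5}$$
The diagonal blocks of $P_v$ are the $\Lambda_{v,e}^\pm$, and its block between $(e,+)$ and $(e,-)$ is zero. Its blocks between distinct edges $e,e'$ are fixed rational multiples of $G_{ee'}$.

At each vertex, one edge is involved in all nonzero off-diagonal blocks of $G$ on that star. It is $e_*$ at $o$, and any edge will do elsewhere. Order the two blocks of this edge last. Then
$$P_v=\begin{bmatrix}\Lambda&K_1&K_2\\K_1^\top&\Lambda^+&0\\K_2^\top&0&\Lambda^-\end{bmatrix},$$
where $\Lambda$ is block diagonal and $K_1,K_2$ are fixed. Choose the diagonal blocks so that
$$P_v=U_v^\top U_v,\qquad U_v=\begin{bmatrix}I&K_1&K_2\\0&I&-K_1^\top K_2\\0&0&I\end{bmatrix}.$$
Each $P_v$ is then positive definite, and their orders sum to $4N$.

**Step 2: The tensor.** Write $G=\sum_vW_v^0$ by using (4.2) and giving half of each diagonal block to each endpoint. The matrices $W_v^0$ need not be semidefinite. Put $L=\sum_vL_v[W_v^0]$. Any other sharing of the diagonal blocks gives the same $L$. By (4.5),
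$$H_L(\mathbf f)=\|F\xi\|^2+\sum_v\|U_v\eta_v\|^2=\sum_{j=1}^n\rho_j(\mathbf f)^2$$
for explicit rational linear functionals $\rho_j$.

Let the $j$-th frontal slice of $\mathcal C$ be the vertical stack of the $N$ symmetric matrices
$$\big[\rho_j(z_bz_{b'}\mathbf e_\alpha)\big]_{b,b'=0}^2,\qquad\alpha=1,\dots,N.$$
The transformed slices arise in the same way from the functionals $\rho_i'=\sum_jM_{ij}\rho_j$. By (2.2), these range over all lists of $n$ functionals whose squares sum to $H_L$.

A stack of symmetric matrices has rank at most one exactly when its blocks are $c_\alpha uu^\top$ for a common vector $u$. Equivalently, its functional is $\mathbf f\mapsto c^\top\mathbf f(u)$. Transformations with $t$-rank at most one therefore correspond to identities
$$H_L(\mathbf f)=\sum_{i=1}^n\big(c_i^\top\mathbf f(u_i)\big)^2,\qquad\text{that is,}\qquad L=\sum_{i=1}^n\delta_{u_i}c_ic_i^\top.\tag{4.6}$$

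**Step 3: From a splitting to a transformation.** Let $(W_v)$ have cost at most $4t$. The forms $H_v=H_{L_v[W_v]}$ are positive semidefinite and sum to $H_L$. By (4.5), their ranks sum to at most $n$. We apply the usual operator construction of Gaussian quadrature (cf. [5, 6]) to each one.

View $H_v$ as a form on vector polynomials in $y$ of degree at most two, indexed by the star of $v$. Let $\mathcal H$ be the inner product space obtained by factoring out its kernel. Polynomials of degree at most one embed in $\mathcal H$, because $H_v(\mathbf f)=0$ forces $\eta_v=0$, which gives each component two roots.

Multiplication by $y$ maps this subspace into $\mathcal H$ and satisfies $\langle y\mathbf f,\mathbf f'\rangle=\langle\mathbf f,y\mathbf f'\rangle$ on it. It therefore extends to a symmetric operator on $\mathcal H$. Let $\chi_i$ be an orthonormal eigenbasis with eigenvalues $y_i$, and put $(c_i)_\alpha=\langle\chi_i,\mathbf e_\alpha\rangle$. Then $\langle\chi_i,y^j\mathbf e_\alpha\rangle=y_i^j(c_i)_\alpha$ for $j\le2$. Parseval's identity gives
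$$H_v(\mathbf f)=\sum_{i=1}^{\operatorname{rank}H_v}\big(c_i^\top\mathbf f(1,y_i,vy_i-v^2)\big)^2.$$
Summing over $v$, and adding zero terms if needed, gives (4.6) with the first coordinate of every $u_i$ equal to one. This proves the first claim.

**Step 4: Every representation lies on the lines.** Suppose $t\text{-rank}(\mathcal C,M)\le1$. Discard zero terms in (4.6), and scale each $u_i$ so that its first nonzero coordinate is one. Then $u_i$ and $c_i$ have entries in $\mathbb Q(M)$. Grouping equal points gives
$$L=\sum_u\delta_uC_u,\qquad C_u\succeq0,\qquad\sum_u\operatorname{rank}C_u\le n.$$
For $e=\{v,w\}$, the construction gives $L(\lambda_v^2\lambda_w^2)_{ee}=0$. By semidefiniteness, the rows and columns of $C_u$ owned by $e$ vanish unless $u\in\ell_v\cup\ell_w$. Hence $C_u$ is supported on the union of the stars whose lines contain $u$. There are at most two such lines.

Let $u$ be the intersection of $\ell_v$ and $\ell_w$. Take edges $e=\{v,v'\}$ and $e'=\{w,w'\}$, neither equal to $\{v,w\}$. We claim that $(C_u)_{ee'}=0$.

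To see this, put $f=\lambda_{v'}^2\lambda_{w'}^2$. If $v'\ne w'$, the edges are disjoint and the $(e,e')$ block of $L$ is zero. If $v'=w'$, that block vanishes on multiples of $\lambda_{v'}$. In both cases,
$$0=L(f)_{ee'}=\sum_{\tilde u}f(\tilde u)(C_{\tilde u})_{ee'}.$$
A nonzero term requires $\tilde u$ to lie in both $\ell_v\cup\ell_{v'}$ and $\ell_w\cup\ell_{w'}$, but on neither $\ell_{v'}$ nor $\ell_{w'}$. Thus only $\tilde u=u$ can contribute. Since no three lines meet, $f(u)\ne0$, and the claim follows.

Order the columns as those in the star of $v$ only, those in both stars, and those in the star of $w$ only. The middle group is empty if $v$ and $w$ are not adjacent. The standard splitting for this sparsity pattern [2] is
$$C_u=\begin{bmatrix}X&Y&0\\Y^\top&Z&Y'\\0&Y'^\top&X'\end{bmatrix}=\begin{bmatrix}X&Y&0\\Y^\top&Y^\top X^\dagger Y&0\\0&0&0\end{bmatrix}+\begin{bmatrix}0&0&0\\0&Z-Y^\top X^\dagger Y&Y'\\0&Y'^\top&X'\end{bmatrix}.$$
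The second summand is a generalized Schur complement, so both summands are positive semidefinite and their ranks add to $\operatorname{rank}C_u$. Assign the first to $v$ and the second to $w$. If $u$ lies on only one line, assign all of $C_u$ to its vertex.

We obtain $L=\sum_vL_v'$, where $L_v'$ is supported on the star of $v$ and vanishes on multiples of $\lambda_v$. Moreover,
$$H_{L_v'}\succeq0,\qquad\sum_v\operatorname{rank}H_{L_v'}\le n.\tag{4.7}$$

**Step 5: From the lines to a splitting.** The differences $D_v=L_v'-L_v[W_v^0]$ sum to zero. Their off-diagonal blocks vanish, since two distinct edges share at most one vertex.

For $e=\{v,w\}$, the block $(D_v)_{ee}=-(D_w)_{ee}$ vanishes on multiples of both $\lambda_v$ and $\lambda_w$. These multiples span all quartics that vanish at $u_e$. Hence $(D_v)_{ee}=\delta_{u_e}\Delta_{v,e}$ for symmetric matrices with $\Delta_{v,e}+\Delta_{w,e}=0$.

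Add these matrices to the diagonal blocks of $W_v^0$ to obtain $W_v$. Then $\sum_vW_v=G$ and $L_v'=L_v[W_v]$. By (4.5) and (4.7), each $W_v$ is positive semidefinite and
$$\sum_v\operatorname{rank}W_v\le n-4N=4t.$$
Every operation in Steps 4 and 5, including the pseudoinverse, stays in $\mathbb Q(M)$. ∎

### 4.5. Complexity of $\star_M$-Optimization

**Theorem 4.6 (Encoding equations in a tensor algebra).** *Fix $p,q\ge1$ with $p+q\ge3$. From a bounded reciprocal system with $r$ unknowns and $s$ equations, one can compute in polynomial time tensors $\mathcal A\in\mathbb Q^{n_1\times p\times n_3}$ and $\mathcal B\in\mathbb Q^{n_1\times q\times n_3}$, with $n_1,n_3=O(r+s^2)$, such that:*

1. *If the system is solvable, then $\mathcal A\star_M\mathcal X=\mathcal B$ for some orthogonal $M$ and some $\mathcal X$.*
2. *If $t\text{-rank}([\mathcal A,\mathcal B],M)\le p$ for an orthogonal $M$, then the system has a solution in $\mathbb Q(M)$.*

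*Proof.* Lemmas 4.2 and 4.3, together with Lemma 4.4 or Lemma 4.5, give the cases $(p,q)=(2,1)$ and $(1,2)$. To increase $q$, append a zero column to $\mathcal B$. To increase $p$, use
$$\mathcal A'[m]=\begin{bmatrix}\mathcal A[m]&0\\0&m\end{bmatrix},\qquad\mathcal B'[m]=\begin{bmatrix}\mathcal B[m]\\0\end{bmatrix}.\tag{4.8}$$
This preserves exact fits and raises the rank of every transformed slice of the concatenation by exactly one. ∎

**Corollary 4.7 ($\exists\mathbb R$-completeness).** *The following problems are $\exists\mathbb R$-complete.*

1. *For fixed $p,q\ge1$ with $p+q\ge3$, decide whether $\overline\Phi_{\rm reg}(M)=0$ for some orthogonal $M$.*
2. *For fixed $n_2\ge3$ and $1\le k<n_2$, decide whether $\overline\Phi_{\rm low}(M)=0$ for some orthogonal $M$.*

*Unless $\mathrm P=\exists\mathbb R$, which would imply $\mathrm P=\mathrm{NP}$, neither optimal value can be approximated within any finite factor in polynomial time.*

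*Proof.* Both conditions are polynomial systems, in $(M,\mathcal X)$ for the first and in $M$, through minors, for the second. Hardness follows from Theorems 2.3 and 4.6, with $p=k$ and $q=n_2-k$ in the second case.

For an unsolvable system, $\overline\Phi_{\rm low}$ is positive and continuous on the compact group $\mathcal O_{n_3}$. By (2.1), both infima are then positive. An estimate within a finite factor would distinguish this from zero. ∎

The next bound needs no complexity assumption. Following the root computation model of [3], call a finite computation *algebraic below degree $\nu$* if it starts from rational numbers and uses only field operations, comparisons, and roots of polynomials of degree less than $\nu$ with previously computed coefficients. For $\nu\ge3$, this allows any number of real symmetric eigendecompositions and SVDs of order less than $\nu$, with bases chosen by elimination and Gram–Schmidt.

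**Corollary 4.8 (No closed form).** *Fix column counts and a target rank as in Corollary 4.7. For every prime $\nu$, each prototype problem has a rational instance with $n_1,n_3=O(\log^2\nu)$ that attains zero error and satisfies $2^{1/\nu}\in\mathbb Q(M)$ for every optimal $M$. No computation that is algebraic below degree $\nu$ produces an optimal transformation for it.*

*Proof.* As in [1], the reciprocal equations
$$y=x+1,\qquad w^{-1}=x^{-1}-y^{-1},\qquad z=w-x$$
force $z=x^2$. Products follow from $2xx'=(x+x')^2-x^2-x'^2$. Binary powering therefore expresses $x^\nu=2$ with $O(\log\nu)$ unknowns and equations.

This system has a unique positive solution. The powers of $x$ that occur lie in $[1,2]$, and all auxiliary values lie in $[1,20]$, so the system is bounded. Theorem 4.6 gives the instance.

The output of a computation that is algebraic below degree $\nu$ lies in a tower of field extensions of degrees less than $\nu$. The total degree is not divisible by the prime $\nu$. The tower therefore cannot contain $2^{1/\nu}$, which has degree $\nu$. ∎

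## 5. Well-Conditioned $t$-Linear Regression

The convergence analysis in [17] assumes that the pseudoinverses of the transformed model slices are uniformly bounded. A separate construction shows that this assumption does not make global optimization tractable.

**Theorem 5.1 (Hardness with nearly orthonormal slices).** *Fix $p\ge4$, $q\ge1$, and $0<\varepsilon<1$. Deciding whether $\min_M\overline\Phi_{\rm reg}(M)=0$ remains $\exists\mathbb R$-hard when all $p$ singular values of $\mathcal A[m]$ lie in $[1-\varepsilon,1+\varepsilon]$ for every unit vector $m$.*

*Proof.* Zero columns in $\mathcal B$ and the padding (4.8) preserve the singular value bounds, so we take $p=4$ and $q=1$.

**Step 1: Equations on nonzero vectors.** Start from an instance of Theorem 2.3. Represent each variable, and separately each of its occurrences, by a nonzero vector $(w_0,w_1,w_2)$ subject to
$$(2w_1-w_0)(w_1-2w_0)+w_2^2=0.$$
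This forces $w_0\ne0$ and allows exactly the values $w_1/w_0\in[1/2,2]$. Tie each occurrence to its variable by $w_1w_0'=w_0w_1'$. Express $x=1$ by $(w_1-w_0)^2=0$, and express $xy=1$ by $w_1w_1'=w_0w_0'$. For $x+y=z$, introduce a nonzero vector $\omega$ and impose
$$\omega_1w_0=\omega_0w_1,\qquad\omega_2w_0'=\omega_0w_1',\qquad(\omega_1+\omega_2)w_0''=\omega_0w_1''.$$
The first two equations force $\omega=\omega_0(1,x,y)$ with $\omega_0\ne0$, and the third then says $x+y=z$.

We obtain an equivalent system in nonzero vectors $\mathbf w_1,\dots,\mathbf w_r\in\mathbb R^3$. It has equations $\mathbf w_a^\top Q\mathbf w_a=0$ on single vectors and at most one equation $\mathbf w_a^\top J_{ab}\mathbf w_b=0$ for each $a<b$. Set $J_{ab}=0$ when there is none.

Let $E=[E_1,\dots,E_r]$ be the matrix that maps $(\mathbf w_1,\dots,\mathbf w_r)$ to the stack of the vectors $\mathbf w_a+J_{ab}\mathbf w_b$ over all $a<b$. Then $E_a^\top E_b=J_{ab}$ for $a<b$.

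**Step 2: The tensors.** Identify $\mathbb R^4$ with the quaternions. Write $m=(\mathsf m_1,\dots,\mathsf m_r,\zeta)$, where $\mathsf m_a=(s_a,\mathbf w_a)$ is a quaternion with real part $s_a$, and $\zeta$ has one coordinate for each row of $E$. Write the regression coefficients as a quaternion $x=(x_0,\mathbf x)$.

For rational $\delta>0$, put $\Gamma_a=I+\delta^2E_a^\top E_a$. Define $\mathcal A[m]x-\mathcal B[m]$ to be the stack of
$$\bar x\,\mathsf m_a-a\,s_a,\qquad x\otimes\Big(\zeta-\delta\sum_bE_b\mathbf w_b\Big),\qquad\delta\,(x_0s_a-\mathbf x^\top\Gamma_a\mathbf w_a),\qquad\delta\,\mathbf x^\top Q\mathbf w_a,\tag{5.1}$$
over all $a$ and all matrices $Q$ imposed on $\mathbf w_a$.

The quaternion norm is multiplicative, so at $\delta=0$ we have $\|\mathcal A[m]x\|=\|m\|\|x\|$. Choose $\delta>0$ of polynomial bit length so that $\mathcal A$ differs from its value at $\delta=0$ by at most $\varepsilon$ in Frobenius norm. The singular value bounds follow.

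**Step 3: Vectors with zero residual.** The vectors $m$ fitted by $x=0$ form the subspace $\mathcal K=\{s_1=\dots=s_r=0\}$.

Suppose $m\ne0$ is fitted by $x\ne0$. Then $\zeta=\delta\sum_bE_b\mathbf w_b$, so some $\mathsf m_a$ is nonzero. The first expression in (5.1) gives
$$s_a\ne0,\qquad x=\frac{a\,s_a}{|\mathsf m_a|^2}\,\mathsf m_a,\qquad|x|^2=a\,x_0.$$
The last equality holds for only one index $a$, so all other $\mathsf m_b$ vanish.

Let $\mathbf s_a$ be the coordinate vector of $s_a$. Let $\iota_a(\mathbf w)\in\mathcal K$ have $\mathbf w$ in position $a$, $\zeta=\delta E_a\mathbf w$, and zeros elsewhere. Since $x$ is a nonzero real multiple of $\mathsf m_a$, the remaining expressions in (5.1) show that
$$m=s_a\mathbf s_a+\iota_a(\mathbf w_a),\qquad s_a^2=\|\iota_a(\mathbf w_a)\|^2\ne0,\qquad\mathbf w_a^\top Q\mathbf w_a=0\ \text{ for each imposed }Q.\tag{5.2}$$
Conversely, every vector of the form (5.2) has zero residual. Note also that
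$$\langle\iota_a(\mathbf w_a),\iota_b(\mathbf w_b)\rangle=\delta^2\,\mathbf w_a^\top J_{ab}\mathbf w_b\qquad(a<b).\tag{5.3}$$

**Step 4: Orthonormal bases.** Suppose $\overline\Phi_{\rm reg}(M)=0$. For each $a$, some row of $M$ has $s_a\ne0$ and hence has the form (5.2). These rows are distinct and orthogonal, so by (5.3) their vectors $\mathbf w_a$ solve the system.

Conversely, scale a solution so that $\|\iota_a(\mathbf w_a)\|=1$. The $2r$ vectors $(\mathbf s_a\pm\iota_a(\mathbf w_a))/\sqrt2$ are orthonormal and have the form (5.2). Their span contains every $\mathbf s_a$, so its orthogonal complement lies in $\mathcal K$. Any completion to an orthonormal basis gives $\overline\Phi_{\rm reg}(M)=0$. ∎

## 6. Conclusions

We classified both prototype problems of $\star_M$-optimization by their number of columns. With two columns, an optimal orthogonal algebra comes from standard matrix factorizations. With three or more, deciding whether zero error is attainable is $\exists\mathbb R$-complete, and exactly optimal transformations can require algebraic numbers of superpolynomial degree. For at least four predictors, Theorem 5.1 shows that the stationarity guarantee of [17] cannot be strengthened, under its own hypothesis, to a polynomial-time finite-factor estimate of the optimal error unless $\mathrm P=\exists\mathbb R$.

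We leave two questions open. The first concerns exact regression when $\mathcal A[m]$ has full column rank for every $m\ne0$. For $p=1$, it suffices to solve $AS_j=B_j$ for each response and check that the unique solutions are symmetric and commute. For $p\ge4$ the problem is hard, and our arguments do not settle $p=2$ or $p=3$. The second is the complexity of approximating the three-column optimum to within an additive error of $\varepsilon\|\mathcal C\|_F^2$.

## References

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow, *The art gallery problem is ∃ℝ-complete*, J. ACM, 69 (2022).

[2] J. Agler, J. W. Helton, S. McCullough, and L. Rodman, *Positive semidefinite matrices with a given sparsity pattern*, Linear Algebra Appl., 107 (1988), pp. 101–149.

[3] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, *The Galois complexity of graph drawing*, J. Graph Algorithms Appl., 19 (2015), pp. 619–656.

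[4] L. O. Conlon et al., *Deciding the attainability of the multiparameter quantum Fisher information is NP-hard*, arXiv:2609.35975, 2026.

[5] I. Degani, J. Schiff, and D. Tannor, *Commuting extensions and cubature formulae*, Numer. Math., 101 (2005), pp. 479–500.

[6] G. H. Golub and J. H. Welsch, *Calculation of Gauss quadrature rules*, Math. Comp., 23 (1969), pp. 221–230.

[7] L. Gurvits, *Classical deterministic complexity of Edmonds' problem and quantum entanglement*, in Proc. STOC, 2003, pp. 10–19.

[8] N. J. Higham, *The symmetric Procrustes problem*, BIT, 28 (1988), pp. 133–143.

[9] C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013).

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[11] E. Kernfeld, M. Kilmer, and S. Aeron, *Tensor–tensor products with invertible linear transforms*, Linear Algebra Appl., 485 (2015), pp. 545–570.

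[12] M. E. Kilmer, L. Horesh, H. Avron, and E. Newman, *Tensor-tensor algebra for optimal representation and compression of multiway data*, Proc. Natl. Acad. Sci. USA, 118 (2021).

[13] P. Koiran, *An efficient uniqueness theorem for overcomplete tensor decomposition*, arXiv:2404.07801, 2024.

[14] H. Kong, C. Lu, and Z. Lin, *Tensor Q-rank: New data dependent definition of tensor rank*, Mach. Learn., 110 (2021), pp. 1867–1900.

[15] Z. Lai, L.-H. Lim, and T. Tang, *Stiefel optimization is NP-hard*, arXiv:2507.02839, 2025.

[16] U. Mor, *Sufficient and necessary conditions for Eckart–Young like result for tubal tensors*, arXiv:2512.24405.

[17] E. Newman and K. Keegan, *Optimal matrix-mimetic tensor algebras via variable projection*, arXiv:2406.06942, 2024.

[18] M. Schaefer and D. Štefankovič, *The complexity of tensor rank*, Theory Comput. Syst., 62 (2018), pp. 1161–1174.

[19] Y. Shitov, *How hard is the tensor rank?*, arXiv:1611.01559, 2016.

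[20] M. Sørensen, L. De Lathauwer, P. Comon, S. Icart, and L. Deneire, *Canonical polyadic decomposition with a columnwise orthonormal factor matrix*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1190–1213.

[21] L. Tunçel, S. A. Vavasis, and J. Xu, *Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices*, arXiv:2209.05678, 2022.

[22] A. Uhlmann, *Fidelity and concurrence of conjugated states*, Phys. Rev. A, 62 (2000), 032307.

[23] W. K. Wootters, *Entanglement of formation of an arbitrary state of two qubits*, Phys. Rev. Lett., 80 (1998), pp. 2245–2248.
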